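\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\eps}{\varepsilon}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\vbl}{\mathrm{vbl}}

\title{A Degree Threshold for Pure Equilibria in\\ Directed Public Goods Games with Constraints on Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the public goods game on a directed network in which a player who buys the good shares it with $k$ out-neighbors of their choice. Pure Nash equilibria may fail to exist, and deciding existence is NP-complete. We prove that both difficulties vanish when every player has slightly more out-neighbors than they can serve: every digraph of minimum out-degree $k+O(\sqrt{k\log k})$ has a pure Nash equilibrium, and one can be found in expected polynomial time. No condition is placed on in-degrees, cycles or the number of players. The bound is asymptotically optimal, since minimum out-degree $k+\Omega(\log k)$ is necessary. For each fixed $k$, existence becomes NP-complete as soon as the degree bound is one below the exact threshold. For $k\ge3$ and a degree bound $d$ at or above the threshold, the worst-case price of stability is $1+\Theta(k(k+\log d)/d)$.
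\end{abstract}

\section{Introduction}

Many goods, once bought, can be used by people other than the buyer. A subscription covers several users and a car has several seats. Everyone would like access, and everyone would like someone else to pay. Following \citet{BK07}, such situations are modeled as games on networks, and the first question about them is whether the players can settle into buyers and free riders so that nobody wants to change role.

On undirected networks they always can. This remains true if a buyer can serve only a limited number of neighbors and must pick them \citep{GGHN24}. On directed networks the picture has been mostly negative. With unlimited sharing, the buyers in a pure Nash equilibrium form a \emph{kernel}, that is, an independent dominating set. A kernel need not exist, and deciding whether one does is NP-complete \citep{Chv73,PP23}.

\citet{DGJNY25} introduced the game that has both features: the network is a digraph, and a buyer shares with $k$ out-neighbors. They showed that existence of a pure equilibrium is NP-complete for every $k\ge1$, and for $k\ge2$ even on strongly connected digraphs. They also gave sufficient conditions for existence, such as being acyclic or bipartite. All of these conditions concern the cycle structure of the network.

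The sharing constraint matters only for players who have more than $k$ out-neighbors. We ask what happens when it matters for everyone. Does the freedom to select beneficiaries produce a stable outcome, whatever the network?

There is reason for doubt. The usual way to obtain a kernel is to avoid odd cycles \citep{Ric53}. But \citet{Tho85} constructed digraphs of arbitrarily large minimum out-degree in which every directed cycle is odd. However the players of such a digraph select their $k$ out-neighbors, the selected arcs contain an odd cycle. Nor does the Lov\'asz Local Lemma apply directly, because in-degrees are unbounded. To our knowledge, no bound on the minimum out-degree was known to guarantee a pure equilibrium for any $k\ge2$.

\subsection{Our Contribution}

We show that out-degree $(1+o(1))k$ is enough, and we work out the consequences for computation and efficiency. Let $f(k)$ be the least $d$ such that the game with capacity $k$ has a pure Nash equilibrium on every digraph of minimum out-degree at least $d$. Our main result (Thm.~\ref{thm:threshold}) is that, as $k\to\infty$,
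\[
k+\left(\tfrac12-o(1)\right)\log_2k\ \le\ f(k)\ \le\ k+O\big(\sqrt{k\log k}\big).
\]

The upper bound comes from a statement in which each player $v$ has their own capacity $k(v)$. There is an absolute constant $C$ such that, for any rational $\eps\in(0,\frac12]$, a pure equilibrium exists if every out-degree satisfies
\[
d^+(v)\ \ge\ (1+\eps)k(v)+C\eps^{-1}\ln(1/\eps).
\]
One can then be found in expected polynomial time (Thm.~\ref{thm:main}). For small capacities we give the explicit condition $d^+(v)\ge11k(v)$, with a deterministic algorithm (Thm.~\ref{thm:linear}). Either condition is needed only for players who lie on directed cycles (Cor.~\ref{cor:cycles}). With $n$ players and a common capacity $k$, minimum out-degree $k+12\ln n$ also suffices, and the additive term is optimal up to a constant factor as a function of $n$ (Thm.~\ref{thm:logn}).

We then show that the threshold is also a complexity boundary. Fix $k$ and $d$, and consider digraphs of minimum out-degree at least $d$. If $d\ge f(k)$ they all have a pure equilibrium, and if $d<f(k)$ existence is NP-complete (Thm.~\ref{thm:jump}).

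Finally, for $k\ge3$ and $d\ge f(k)$, we prove that the price of stability over these digraphs is $1+\Theta(k(k+\log d)/d)$ (Thm.~\ref{thm:pos}). So for large $k$, stability is guaranteed at degree about $k$, while near-optimal stable outcomes are guaranteed only at degree much larger than $k^2$.

The main idea is a local search that selects a set of \emph{hubs}, who will be free riders. Each hub has many in-neighbors outside the set with room to serve it. A player with enough hubs as out-neighbors can buy without disturbing anyone. Among the players that remain, suitably weighted in-degrees are bounded, and this makes rounding and the Local Lemma available.

\subsection{Further Related Work}

Public goods on directed networks were studied by \citet{LP13} and \citet{PP23}. Mixed equilibria are PPAD-hard to compute in that setting \citep{PP23,DH24}. \citet{DGJNY25} observe that this hardness carries over to every capacity $k\ge2$. They also show that, over all digraphs that have a pure equilibrium, the price of stability lies between $k$ and $k+\frac1{k+1}$. Their results on existence for $k=1$ use the spanning galaxies of \citet{GHPT12}.

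If all out-degrees are at least $k$, an equilibrium splits the vertices so that each buyer has $k$ out-neighbors among the non-buyers and each non-buyer has an in-neighbor among the buyers. \citet{BBHY19} proved that the existence of such a partition is NP-complete to decide. Our results give an asymptotically optimal degree condition for it. Degree conditions for other partitions of digraphs were asked for by \citet{Alon06}. The closest recent result is that minimum out-degree $4k$ gives two parts inducing minimum out-degree at least $k$ and at least $1$ \citep{Split26}. That proof, like ours, uses a vertex ordering in which few arcs at each vertex point the wrong way. It concerns arcs inside the parts and has no domination requirement.

\citet{HLNT18} showed that every $n$-vertex oriented graph has a dominating set of chromatic number $O(\log n)$. Our proof of Theorem~\ref{thm:logn} combines an averaging lemma from that paper with an exponential potential in the style of \citet{ES73}. Our logarithmic lower bounds use the random tournaments of \citet{Erd63}. The idea of turning one unsolvable instance into a hardness gadget, used in Theorem~\ref{thm:jump}, comes from work of \citet{KST93} on satisfiability.

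\section{Model and preliminaries}

Let $D=(V,A)$ be a digraph on $n$ vertices, with no loops or parallel arcs. Opposite arcs are allowed. We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighborhood of $v$, and $d^+(v)=|N^+(v)|$. The minimum and maximum out-degree are $\delta^+(D)$ and $\Delta^+(D)$. A set $S$ is \emph{dominating} if each vertex outside $S$ has an in-neighbor in $S$. For a function $w$ on vertices, $w(Y)=\sum_{v\in Y}w(v)$.

The game is that of \citet{DGJNY25}, except that capacities may differ between players. Each vertex $v$ is a player with an integer capacity $k(v)\ge1$. We speak of a \emph{common capacity} $k$ if $k(v)=k$ for all $v$. Player $v$ either abstains, or buys and \emph{chooses} exactly $\min\{k(v),d^+(v)\}$ out-neighbors. A buyer has cost $c\in(0,1)$. A player who abstains has cost $0$ if some buyer chooses them, and cost $1$ otherwise.

\begin{definition}
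A pure strategy profile is a \emph{pure Nash equilibrium}, or simply an \emph{equilibrium}, if no player can lower their cost by changing only their own strategy.
\end{definition}

Since $0<c<1$, a profile is an equilibrium exactly when
\begin{equation}\label{eq:NE}
\text{each player buys if and only if no buyer chooses them.}
\end{equation}
We call $s(v)=d^+(v)-k(v)$ the \emph{slack} of $v$.

\subsection{Questions of interest}

\begin{definition}
The \emph{threshold} $f(k)$ is the least integer $d$ such that every digraph $D$ with $\delta^+(D)\ge d$ has an equilibrium for the common capacity $k$.
\end{definition}

Theorem~\ref{thm:linear} will show that $f(k)$ is finite. To measure efficiency for a common capacity $k$, let $pn_k(D)$ be the least number of buyers in an equilibrium. Let $b_k(D)$ be the least number of buyers in any profile in which every player buys or is chosen. For $d\ge f(k)$, the \emph{price of stability at degree $d$} is
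\[
\PoS_{k,d}=\sup\left\{\frac{pn_k(D)}{b_k(D)}:\ \delta^+(D)\ge d\right\}.
\]

\section{The existence of pure Nash equilibria}

We begin with three lemmas that are common to our two main existence proofs. We then give a short deterministic argument for slack $10k(v)$, followed by the argument for much smaller slack.

\subsection{Orderings and hubs}

The first lemma describes a situation in which the players can decide one after another. The players in $O$ are committed to buying and those in $X$ to abstaining.

\begin{lemma}\label{lem:sweep}
Let $O,X\subseteq V$ be disjoint, and let $V\setminus X$ be linearly ordered. Call an out-neighbor of $u\in V\setminus X$ \emph{free for $u$} if it lies in $X$, or if it lies outside $O$ and comes after $u$. Suppose that
\begin{enumerate}
\item[(i)] each vertex of $X$ is assigned to an in-neighbor in $O$, with at most $k(o)$ vertices assigned to each $o\in O$; and
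\item[(ii)] each $u\in V\setminus X$ has at least $k(u)$ free out-neighbors.
\end{enumerate}
Then an equilibrium exists and can be computed from these data in polynomial time.
\end{lemma}

\begin{proof}
The players in $X$ abstain. Go through $V\setminus X$ in order. A player who has already been chosen abstains. Any other player $u$ buys and chooses $k(u)$ free out-neighbors, including all vertices assigned to $u$.

No vertex of $O$ is free for anyone. Hence all of $O$ buy and all of $X$ are chosen. A buyer is not chosen by an earlier player, by the rule above. A buyer is not chosen by a later player either, since it is not free for them. So \eqref{eq:NE} holds.
\end{proof}

The orderings come from a weighted form of the standard degeneracy argument.

\begin{lemma}\label{lem:order}
Let $R\subseteq V$ and let $a(u)$ be a positive rational for each $u\in R$. Suppose that $\sum_{u\in N^-(v)\cap R}1/a(u)\le1$ for all $v\in R$. Then $R$ can be ordered, in polynomial time, so that each $u\in R$ has at most $a(u)$ out-neighbors in $R$ that come before it.
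\end{lemma}

\begin{proof}
For every nonempty $R'\subseteq R$, counting arcs by their heads gives
\[
\sum_{u\in R'}\frac{|N^+(u)\cap R'|}{a(u)}\le|R'|.
\]
So some $u\in R'$ has at most $a(u)$ out-neighbors in $R'$. Starting with $R'=R$, put such a vertex last, remove it, and repeat.
\end{proof}

The third lemma deals with unbounded in-degrees. For a set $Z\subseteq V$, whose members we call \emph{hubs}, define
\[
U=\{u\notin Z:|N^+(u)\cap Z|<k(u)\},\qquad
W=\{u\notin Z:|N^+(u)\cap Z|\le k(u)\}.
\]
A player in $W$ can choose all of their out-neighbors in $Z$ at once. A player outside $Z\cup U$ can use their whole capacity on hubs. Throughout, let $\eta=1/(2n)$.

\begin{lemma}\label{lem:hubs}
Given rational weights with $0<w(v)\le1/k(v)$, we can find in polynomial time a set $Z$ such that
\begin{enumerate}
\item[(a)] $w(N^-(v)\cap U)\le3+\eta$ for every $v\notin Z$; and
\item[(b)] $w(N^-(z)\cap W)\ge2-\eta$ for every $z\in Z$.
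\end{enumerate}
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi(Z)=3|Z|+\sum_{u\notin Z}w(u)\max\{0,\ k(u)-|N^+(u)\cap Z|\}.
\]
Start with $Z=\emptyset$. As long as adding or removing one vertex lowers $\Phi$ by more than $\eta$, do so. Since $\Phi\ge0$ and $\Phi(\emptyset)\le n$, there are at most $2n^2$ steps. Consider the final set $Z$.

Adding $v\notin Z$ raises the first term by $3$ and deletes the nonnegative summand of $v$. It lowers the summand of each $u\in N^-(v)\cap U$ by $w(u)$. The total change is at least $-\eta$, which gives (a).

Removing $z\in Z$ lowers the first term by $3$ and creates a summand for $z$ that is at most $w(z)k(z)\le1$. The summand of an in-neighbor $u\notin Z$ of $z$ rises by $w(u)$ if $u\in W$, and is unchanged otherwise. Hence $-3+1+w(N^-(z)\cap W)\ge-\eta$, which is (b).
\end{proof}

\subsection{Pure equilibria when the slack is linear}

We use the rounding theorem of \citet{KLRTVV87}, in the following form. Let $M$ be a rational matrix and $b>0$. Suppose that in every column the positive entries sum to at most $b$ and the negative entries sum to at least $-b$. Then, given a rational vector $x$ with entries in $[0,1]$, one can compute in polynomial time a $0/1$ vector $\hat x$ with $(M\hat x)_i\le(Mx)_i+b$ for every row $i$.

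\begin{theorem}\label{thm:linear}
If $d^+(v)\ge11k(v)$ for every player $v$, then a pure Nash equilibrium exists and can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hubs} with $w(v)=1/k(v)$. Note that $\eta k(v)<1$ for all $v$. By (a), Lemma~\ref{lem:order} applies to $U$ with $a(u)=(3+\eta)k(u)$. Order $V\setminus Z$ by listing $U$ in the resulting order, followed by the other vertices. Each $u\in U$ has at most $3k(u)$ earlier out-neighbors. Let $L(u)$ be the set of its remaining out-neighbors, including those in $Z$. Then $|L(u)|\ge8k(u)$.

Next we find two private candidates to serve each hub. For $Z'\subseteq Z$, part (b) and the definition of $W$ give
\[
(2-\eta)|Z'|\le\sum_{u\in W}\frac{|N^+(u)\cap Z'|}{k(u)}\le|\{u\in W:N^+(u)\cap Z'\ne\emptyset\}|.
\]
The right side is an integer and $\eta|Z'|<1$, so it is at least $2|Z'|$. By Hall's theorem there are disjoint two-element sets $\{p_z,q_z\}\subseteq N^-(z)\cap W$, one for each $z\in Z$. A matching algorithm finds them.

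Let $M$ have a row for each $u\in U$ and a column for each $z\in Z$, with
\[
M_{uz}=\frac{\mathbf 1[p_z\in L(u)]-\mathbf 1[q_z\in L(u)]}{k(u)}.
\]
Since $p_z,q_z\notin Z$, part (a) shows that the rounding theorem applies with $b=3+\eta$. Round the vector with all entries $\frac12$ to $\hat x$. Let $O$ contain $p_z$ if $\hat x_z=1$ and $q_z$ otherwise, and assign $z$ to that vertex. The pairs are disjoint, so for $u\in U$,
\[
|L(u)\cap O|=\sum_{z\in Z}\mathbf 1[q_z\in L(u)]+k(u)(M\hat x)_u\le\tfrac12|L(u)|+(3+\eta)k(u).
\]
Thus $|L(u)\setminus O|\ge(1-\eta)k(u)$, and by integrality $|L(u)\setminus O|\ge k(u)$.

Now take $X=Z$. The vertices of $L(u)\setminus O$ are free for $u\in U$. Every vertex $u\notin Z\cup U$ has at least $k(u)$ out-neighbors in $Z$. Lemma~\ref{lem:sweep} completes the proof.
\end{proof}

\subsection{Pure equilibria when the slack is small}

The proof above used slack in two places: $O$ could fill half of an out-neighborhood, and the ordering had up to $3k(u)$ backward arcs at $u$. We now make $O$ a sparse random set. Besides the hubs, it will serve the vertices of large weighted in-degree in $U$. Once these are set aside, the rest of $U$ has an ordering with far fewer backward arcs.

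We use the Local Lemma of \citet{EL75} in the algorithmic form of \citet{MT10}. Consider finitely many events, where each event $E$ is determined by a set $\vbl(E)$ from a finite family of independent random variables. Suppose there are numbers $\beta(E)\in(0,1)$ with
\begin{equation}\label{eq:LLL}
\Pr(E)\le\beta(E)\prod_{F\ne E:\ \vbl(F)\cap\vbl(E)\ne\emptyset}(1-\beta(F))\qquad\text{for all }E.
\end{equation}
Then some outcome avoids all the events. Repeatedly resampling the variables of an event that occurs reaches such an outcome after at most $\sum_E\beta(E)/(1-\beta(E))$ resamplings in expectation.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\eps\in(0,\frac12]$ be rational, and suppose that every player $v$ satisfies
\[
d^+(v)\ge(1+\eps)k(v)+C\eps^{-1}\ln(1/\eps).
\]
Then a pure Nash equilibrium exists. Given the game and $\eps$, a randomized algorithm finds one in expected polynomial time.
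\end{theorem}

\begin{proof}
Let $\Lambda=C\eps^{-1}\ln(1/\eps)$, where $C\ge1056$ will be fixed in Claim~2. Then $\Lambda\ge C$, and the hypothesis gives
\begin{equation}\label{eq:slack}
s(v)\ge\Lambda,\qquad s(v)\ge\eps k(v),\qquad d^+(v)\le2s(v)/\eps .
\end{equation}
Write $\sigma(Y)=\sum_{u\in Y}1/s(u)$. Call $v$ \emph{light} if $16k(v)\le s(v)$, and \emph{heavy} otherwise. A heavy vertex has $d^+(v)<17k(v)$.

Apply Lemma~\ref{lem:hubs} with $w(v)=\min\{1/k(v),\,16/s(v)\}$. We have $\eps/s(v)\le w(v)\le16/s(v)$, with equality on the right if $v$ is light. Let $U_\ell$ and $U_h$ be the sets of light and heavy vertices in $U$. Parts (a) and (b) give
\begin{align}
\sigma(N^-(v)\cap U)\le4/\eps\quad\text{and}\quad\sigma(N^-(v)\cap U_\ell)&\le1/4 &&\text{for }v\notin Z,\label{eq:in}\\
\sigma(N^-(z)\cap W)&\ge1/16&&\text{for }z\in Z.\label{eq:hub}
\end{align}
Define
\[
P=\{v\in U:\sigma(N^-(v)\cap U_h)>1/4\}.
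\]
Every $v\in U\setminus P$ has $\sigma(N^-(v)\cap U)\le\frac12$. By Lemma~\ref{lem:order}, we can fix an ordering of $U\setminus P$ in which each $u$ has at most $s(u)/2$ earlier out-neighbors.

Call the vertices of $Z\cup P$ \emph{targets}. The \emph{supporters} of a target $t$ are the vertices of $N^-(t)\cap W$ if $t\in Z$, and those of $N^-(t)\cap U_h$ if $t\in P$. All supporters lie outside $Z$. A light vertex $u$ supports only hubs, and only if $u\in W$, so it supports at most $k(u)$ targets. A heavy vertex $u$ supports at most $d^+(u)<17k(u)$ targets. So for every $u\notin Z$ we can split the targets it supports into groups numbered $1,\dots,17$, each of size at most $k(u)$ and possibly empty.

\medskip\noindent
\textbf{Claim 1:} \emph{Each target $t$ has a set $Q_t$ of $m_t\ge\Lambda/32$ supporters such that $s(u)\le m_t^2$ for all $u\in Q_t$.}

\medskip\noindent
\textbf{Proof of Claim 1.} Let $s_1\le s_2\le\cdots$ be the slacks of the supporters of $t$. By \eqref{eq:hub} or the definition of $P$, we have $\sum_m1/s_m\ge1/16$. The terms with $m<\Lambda/32$ contribute less than $1/32$, because $s_m\ge\Lambda$. If $s_m>m^2$ held for all the other indices, they would contribute at most $\sum_{m\ge33}m^{-2}<1/32$, a contradiction. So $s_m\le m^2$ for some $m\ge\Lambda/32$, and we take the first $m$ supporters.

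\medskip
Let $\gamma=\eps/680$. Give each $u\notin Z$ an independent random label in $\{0,1,\dots,17\}$, where each nonzero value has probability $2\gamma$. Let $O$ be the set of vertices with nonzero labels, so that $\Pr(u\in O)=\eps/20$. We say that $u\in O$ \emph{serves} the targets in the group named by its label. There are two kinds of bad events.
\begin{itemize}
\item For a target $t$, let $A_t$ be the event that no vertex of $Q_t$ serves $t$. Its variables are the labels on $Q_t$. Put $\beta(A_t)=e^{-\gamma m_t}$.
\item For $u\in U$, let $B_u$ be the event that $|N^+(u)\cap O|>s(u)/2$. Its variables are the labels on the nonempty set $N^+(u)\setminus Z$. Put $\beta(B_u)=e^{-s(u)/5}$.
\end{itemize}
We have $\Pr(A_t)=(1-2\gamma)^{m_t}\le e^{-2\gamma m_t}$. By \eqref{eq:slack}, $|N^+(u)\cap O|$ is a sum of independent indicators with mean at most $s(u)/10$. Markov's inequality for its exponential gives
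\[
\Pr(B_u)\le\exp\big((e-1)s(u)/10-s(u)/2\big)\le e^{-s(u)/4}.
\]
Also $\gamma|\vbl(B_u)|\le s(u)/340$. Therefore every bad event $E$ satisfies
\begin{equation}\label{eq:prob}
\Pr(E)\le\beta(E)\,e^{-\gamma|\vbl(E)|}.
\end{equation}

\medskip\noindent
\textbf{Claim 2:} \emph{If $C$ is a sufficiently large absolute constant, then for every $v\notin Z$ the sum of $\beta(E)$ over the bad events that use the label of $v$ is at most $\gamma/2$.}

\medskip\noindent
\textbf{Proof of Claim 2.} For $s\ge\Lambda$ we have $se^{-s/5}\le10e^{-s/10}\le10\eps^{C/10}$. By \eqref{eq:in}, the events $B_u$ contribute
\[
\sum_{u\in N^-(v)\cap U}e^{-s(u)/5}\le10\eps^{C/10}\,\sigma(N^-(v)\cap U)\le40\,\eps^{C/10-1}.
\]
Now suppose $v\in Q_t$. Claim~1 and the inequality $m\le(4/\gamma)e^{\gamma m/4}$ give
\[
\beta(A_t)\le\frac{m_t^2e^{-\gamma m_t}}{s(v)}\le\frac{(4/\gamma)^2e^{-\gamma\Lambda/64}}{s(v)}.
\]
There are at most $d^+(v)\le2s(v)/\eps$ such targets $t$. So the events $A_t$ contribute at most
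\[
(2/\eps)(4/\gamma)^2e^{-\gamma\Lambda/64}=2\cdot2720^2\,\eps^{C/43520-3}.
\]
Since $\eps\le\frac12$, both contributions are at most $\eps/2720=\gamma/4$ once $C$ exceeds an absolute constant. This proves the claim.

\medskip
Every bad event uses some label, so Claim~2 gives $\beta(E)\le\frac12$. We have $1-\beta\ge e^{-2\beta}$ on $[0,\frac12]$. Hence, again by Claim~2, the product in \eqref{eq:LLL} is at least $e^{-\gamma|\vbl(E)|}$, and \eqref{eq:LLL} follows from \eqref{eq:prob}. There are at most $2n$ bad events. So after at most $2n$ resamplings in expectation, we have labels for which none occurs.

It remains to apply Lemma~\ref{lem:sweep} with this set $O$ and with $X=Z\cup(P\setminus O)$. These sets are disjoint. Assign each vertex of $X$ to a vertex that serves it. Each $o\in O$ serves a single group, so condition (i) holds. Order $V\setminus X$ by listing first $P\cap O$, then $U\setminus P$ in the order fixed above, and then $V\setminus(Z\cup U)$.

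Let $u\in U\setminus X$. An out-neighbor of $u$ that is not free either lies in $O$ or is an earlier vertex of $U\setminus P$. There are at most $s(u)/2$ of each kind, so at least $d^+(u)-s(u)=k(u)$ out-neighbors are free. A vertex $u\notin Z\cup U$ has at least $k(u)$ out-neighbors in $Z\subseteq X$. So condition (ii) holds as well. All steps other than the resampling take deterministic polynomial time.
\end{proof}

Both theorems can be applied to part of a network.

\begin{lemma}\label{lem:part}
Let $R\subseteq V$, and let $L(v)\subseteq N^+(v)$ for each $v\in R$. Suppose that the players of $R$ satisfy the hypothesis of Theorem~\ref{thm:linear}, or that of Theorem~\ref{thm:main}, with $|L(v)|$ in place of $d^+(v)$. Then they have strategies in which each buyer $v$ chooses within $L(v)$, and each player of $R$ buys if and only if no buyer in $R$ chooses them.
\end{lemma}

\begin{proof}
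Keep only the arcs from each $v\in R$ to $L(v)$. Add new vertices to $V\setminus R$, and turn the enlarged set into a complete digraph whose players have capacity $1$. If enough vertices are added, the relevant theorem gives an equilibrium. No arc enters $R$ from outside, so its restriction to $R$ is as required.
\end{proof}

\begin{corollary}\label{cor:cycles}
A pure Nash equilibrium exists if the hypothesis of Theorem~\ref{thm:linear}, or that of Theorem~\ref{thm:main}, holds for all players who lie on directed cycles.
\end{corollary}

\begin{proof}
Process the strong components in an order in which all arcs between components go forward. Players who have already been chosen abstain. If the component is a single unchosen player, that player buys and makes any admissible choice. If it has at least two vertices, apply Lemma~\ref{lem:part} to its unchosen players with $L(v)=N^+(v)$. The resulting profile satisfies \eqref{eq:NE}.
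\end{proof}

\subsection{The threshold}

Our lower bounds use the following construction. Let $G$ be a digraph with $\Delta^+(G)\le k$, and let $s\ge0$ be an integer. Add a complete digraph $J$ on $k+s+1$ new vertices. Then add arcs from $G$ to $J$ until every out-degree is exactly $k+s$. Call the result $G^{k,s}$.

\begin{lemma}\label{lem:pad}
If $G^{k,s}$ has an equilibrium for the common capacity $k$, then $G$ has a dominating set $S$ with $\Delta^+(G[S])\le s$.
\end{lemma}

\begin{proof}
Let $S$ be the set of buyers in $G$. It dominates $G$, because no arc goes from $J$ to $G$. Each buyer chooses $k$ non-buyers, so at most $s$ of its out-neighbors buy.
\end{proof}

The next lemma is the classical argument of \citet{Erd63}. Put $\tau(N)=\lfloor\log_2N-2\log_2\log_2N\rfloor$.

\begin{lemma}\label{lem:tour}
For all large $N$ there is an $N$-vertex tournament $T_N$ with $\delta^+(T_N)\ge N/4$ such that every dominating set of $T_N$, or of its reverse, has more than $\tau(N)$ vertices.
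\end{lemma}

\begin{proof}
Orient each pair uniformly and independently, and write $\tau=\tau(N)$. The degree condition holds with probability $1-o(1)$ by the Chernoff bound. The expected number of $\tau$-sets that dominate the tournament or its reverse is at most
\[
2N^\tau(1-2^{-\tau})^{N-\tau}\le2\exp\big((\ln2-1+o(1))(\log_2N)^2\big)=o(1).
\]
Any smaller dominating set would extend to one of size $\tau$.
\end{proof}

\begin{theorem}\label{thm:threshold}
For every $k\ge1$ we have $k+1\le f(k)\le11k$. As $k\to\infty$,
\[
k+\left(\tfrac12-o(1)\right)\log_2k\le f(k)\le k+O\big(\sqrt{k\log k}\big).
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:linear} and, for $k\ge2$, from Theorem~\ref{thm:main} with $1/\eps=\lceil\sqrt{k/\ln k}\,\rceil$.

If $G$ is a directed triangle, it has no independent dominating set. By Lemma~\ref{lem:pad}, $G^{k,0}$ has no equilibrium, so $f(k)>k$. Now let $k$ be large and $G=T_k$. A dominating set of $G$ induces a tournament on at least $\tau(k)+1$ vertices, which has a vertex of out-degree at least $\tau(k)/2$. So $G^{k,s}$ has no equilibrium when $s<\tau(k)/2$, and $f(k)\ge k+\tau(k)/2$.
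\end{proof}

Lemma~\ref{lem:pad} also gives a statement about kernels, and hence about the game with unlimited sharing.

\begin{corollary}\label{cor:kernel}
Every digraph of maximum out-degree $\Delta\ge2$ has a kernel after the deletion of $O(\sqrt{\Delta\log\Delta})$ arcs leaving each vertex.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:pad} with $k=\Delta$ and $s=f(\Delta)-\Delta$, and delete the arcs inside $S$.
\end{proof}

If the slack is measured against the number of players, we can determine its exact order.

\begin{theorem}\label{thm:logn}
Consider $n\ge2$ players with a common capacity $k$. If $\delta^+(D)\ge k+12\ln n$, then a pure Nash equilibrium exists and can be computed in deterministic polynomial time. On the other hand, for infinitely many $n$ there are a capacity $k$ and an $n$-vertex digraph with $\delta^+(D)\ge k+(\frac12-o(1))\log_2n$ that has no pure Nash equilibrium.
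\end{theorem}

\begin{proof}
For the second statement, take $(T_k)^{k,s}$ with $s=\lceil\tau(k)/2\rceil-1$. It has $n=2k+s+1$ vertices.

For the first, let $s=\delta^+(D)-k$. By Theorem~\ref{thm:linear} we may assume $k+s<11k$. Delete arcs until all out-degrees equal $k+s$. By \eqref{eq:NE}, an equilibrium of the smaller digraph is also one of $D$.

We add buyers one at a time. Let $R$ be the set of players who have neither bought nor been chosen. For $u\in R$, let $h(u)$ count the out-neighbors of $u$ who have bought, and put $\alpha(u)=(12/11)^{h(u)}$. We maintain $\alpha(R)\le n$, which holds at the start. Since $\ln(12/11)>1/12$, this invariant gives $h(u)\le12\ln n\le s$. So each player in $R$ has at least $k$ out-neighbors who have not bought.

Suppose $R\ne\emptyset$. As in Lemma~2.1 of \citet{HLNT18}, the identity
\[
\sum_{v\in R}\alpha(v)\,\alpha(N^-(v)\cap R)=\sum_{v\in R}\alpha(v)\,\alpha(N^+(v)\cap R)
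\]
shows that some $v\in R$ has $\alpha(N^-(v)\cap R)\le\alpha(N^+(v)\cap R)$. Let $v$ buy and choose $k$ out-neighbors who have not bought, giving priority to members of $R$ in decreasing order of $\alpha$. Since $d^+(v)<11k$, the players who leave $R$ have total weight at least $\alpha(N^+(v)\cap R)/11$. The weights of those who stay rise by at most $\alpha(N^-(v)\cap R)/11$ in total. So the invariant is preserved.

No buyer is ever chosen. When $R$ becomes empty, \eqref{eq:NE} holds.
\end{proof}

\section{The complexity of pure Nash equilibria}

We now show that no degree bound below the threshold makes the decision problem easier. The proof does not need the value of $f(k)$.

\begin{theorem}\label{thm:jump}
Fix a common capacity $k\ge1$ and an integer $d<f(k)$. It is NP-complete to decide whether a digraph of minimum out-degree at least $d$ has a pure Nash equilibrium.
\end{theorem}

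\begin{proof}
Membership in NP follows from \eqref{eq:NE}. For hardness it is enough to treat $d=f(k)-1$, and then $d\ge k$ by Theorem~\ref{thm:threshold}. We reduce from the same problem with no degree bound, which is NP-complete for each fixed $k\ge1$ \citep[Theorems~3 and~4]{DGJNY25}.

Fix a digraph $H$ with $\delta^+(H)\ge d$ and no equilibrium. For $Y\subseteq V(H)$, call a profile on $H$ a \emph{$Y$-solution} if no buyer is chosen and every non-buyer outside $Y$ is chosen. There is no $\emptyset$-solution, and the profile with no buyers is a $V(H)$-solution. So we can fix a set $Y$ and a vertex $q\notin Y$ such that there is a $(Y\cup\{q\})$-solution but no $Y$-solution.

Given a digraph $G$, we build $G^*$ by adding the following to it.
\begin{itemize}
\item Two sets $J$ and $J'$ of $d$ vertices each, with all arcs between them in both directions.
\item Disjoint copies $H_1,\dots,H_d$ of $H$.
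\item For each $i$ and each $y\in Y\cup\{q\}$, a vertex $a_{i,y}$ with arcs to all of $J$ and to the copy of $y$ in $H_i$.
\item For each $v\in V(G)$, arcs from $v$ to $a_{1,q},\dots,a_{d,q}$ and to $\max\{0,k-d_G^+(v)\}$ vertices of $J$.
\end{itemize}
Then $\delta^+(G^*)\ge d$, and the construction takes polynomial time.

Suppose $G^*$ has an equilibrium. Each $a_{i,q}$ buys, since otherwise the profile on $H_i$ would be a $Y$-solution. Hence nobody chooses $a_{i,q}$. It follows that each buyer $v\in V(G)$ chooses exactly $\min\{k,d_G^+(v)\}$ vertices of $G$. No arc enters $G$ from outside, so we obtain an equilibrium of $G$.

Conversely, suppose $G$ has an equilibrium. Let its buyers also choose their out-neighbors in $J$. Let $J$ abstain, and let all of $J'$ buy and choose so that each vertex of $J$ is chosen. Play a $(Y\cup\{q\})$-solution on each $H_i$. Let each $a_{i,y}$ buy. It chooses the copy of $y$ if that player abstains, and it makes all its other choices in $J$. This profile satisfies \eqref{eq:NE}.
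\end{proof}

\section{The efficiency of Nash equilibria}

With no degree bound, the price of stability is about $k$ \citep{DGJNY25}. We determine how quickly it falls as the players gain out-neighbors.

\begin{theorem}\label{thm:pos}
There is an absolute constant $c_0>0$ such that, for all $k\ge3$ and $d\ge f(k)$,
\[
1+c_0\,\frac{k(k+\ln d)}{d}\ \le\ \PoS_{k,d}\ \le\ 1+25\,\frac{k(k+\ln d)}{d}.
\]
The upper bound also holds for $k=1$ and $k=2$.
\end{theorem}

\begin{proof}
We start with the upper bound. Let $\delta^+(D)\ge d$, and let $B$ be the set of buyers in a profile that attains $b_k(D)$. Assign each vertex outside $B$ to a buyer who chooses it. In particular $n\le(k+1)|B|$. Put $\mu=24(k+\ln d)$. If $\mu\ge d$, the bound follows from $pn_k(D)\le n$. So assume $\mu<d$.

\medskip\noindent
\textbf{Claim:} \emph{There is a set $Q\subseteq B$ with $|Q|\le(\mu+1)|B|/d$ such that every vertex has at least $11k$ out-neighbors outside $B\setminus Q$.}

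\medskip\noindent
\textbf{Proof of the Claim.} Put each vertex of $B$ into $Q_0$ independently with probability $\mu/d$. For any vertex, the number of its out-neighbors outside $B\setminus Q_0$ stochastically dominates a binomial variable with mean $\mu$. By the Chernoff bound, this number is below $11k\le\mu/2$ with probability at most $e^{-\mu/8}=e^{-3k}d^{-3}$. For each vertex where this happens, pick $11k$ of its out-neighbors and add those that lie in $B$ to $Q_0$. The resulting set $Q$ has the required degree property, and
\[
\mathbb E|Q|\le\frac{\mu|B|}{d}+11k(k+1)e^{-3k}d^{-3}|B|\le\frac{(\mu+1)|B|}{d}.
\]
This proves the claim.

\medskip
Let $O=B\setminus Q$. Each player in $O$ buys and chooses $k$ out-neighbors outside $O$, including all vertices assigned to it. The chosen players abstain. Let $R$ be the set of remaining players. Each of them lies in $Q$ or is assigned to a vertex of $Q$, so $|R|\le(k+1)|Q|$. Apply Lemma~\ref{lem:part} to $R$ with $L(v)=N^+(v)\setminus O$. Nobody chooses a vertex of $O$, and no player of $O$ chooses a vertex of $R$. So the combined profile satisfies \eqref{eq:NE}. Its number of buyers is at most
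\[
|O|+|R|\le|B|+k|Q|\le\left(1+25\,\frac{k(k+\ln d)}{d}\right)|B|.
\]

For the lower bound, let $G$ be a digraph on $g$ vertices with $\delta^+(G)\ge d$, and let $2\le\ell\le k-1$. Give each vertex of $G$ its own $\ell$ new out-neighbors, called leaves. Take $r$ disjoint copies of the result. Add a complete digraph $J$ on $d+1$ vertices and all arcs from the leaves to $J$. The digraph $D$ obtained has $\delta^+(D)\ge d$. Letting all non-leaves buy shows that $b_k(D)\le rg+d+1$.

Consider an equilibrium of $D$, and let $X$ be the set of non-buyers in one copy of $G$. A buyer in that copy chooses at most $\ell$ leaves, so
\begin{equation}\label{eq:absorb}
\text{every vertex of $G$ outside $X$ has at least $k-\ell$ out-neighbors in $X$.}
\end{equation}
The leaves of the vertices in $X$ must buy. So the copy and its leaves contain at least $g+(\ell-1)|X|$ buyers. Let $x_0$ be the least size of a set that satisfies \eqref{eq:absorb}. Letting $r\to\infty$ gives
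\[
\PoS_{k,d}\ge1+(\ell-1)x_0/g.
\]

First take $G$ to be the complete digraph on $d+1$ vertices and $\ell=\lceil k/2\rceil$. Then $x_0\ge\lfloor k/2\rfloor$, so $(\ell-1)x_0\ge k^2/9$ and $\PoS_{k,d}\ge1+k^2/(18d)$. This proves the lower bound when $d$ is below any fixed constant. For large $d$, also take $G=T_{4d}$ and $\ell=k-1$. A set that satisfies \eqref{eq:absorb} dominates the reverse of $G$, so $x_0>\tau(4d)$ by Lemma~\ref{lem:tour}. Hence
\[
\PoS_{k,d}\ge1+\frac{(k-2)\,\tau(4d)}{4d}=1+\Omega\Big(\frac{k\ln d}{d}\Big).
\]
Averaging the two bounds completes the proof.
\end{proof}

\section{Discussion}

In directed public goods games with constraints on sharing, an equilibrium can fail to exist only if some player on a directed cycle has few out-neighbors beyond their capacity. When every player has a modest surplus, an equilibrium exists on every network and can be computed efficiently. For $k\ge3$, a guarantee of near-optimal welfare takes a much larger surplus.

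We have determined $f(k)$ asymptotically, but not the order of $f(k)-k$, which lies between $\log k$ and $\sqrt{k\log k}$. By Theorem~\ref{thm:logn}, slack $O(\log k)$ is enough whenever the number of players is polynomial in $k$. We expect that this restriction can be dropped.

\begin{conjecture}
$f(k)=k+\Theta(\log k)$ as $k\to\infty$.
\end{conjecture}

We have not optimized constants, and the exact threshold for small capacities would be of interest; our bounds give $3\le f(2)\le22$. We also do not know whether an equilibrium can be found in polynomial time at minimum out-degree exactly $f(k)$.

\end{document}
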